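# The analytic center of sampled joint chance constraints: a tight sample complexity bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic scaling approximates a chance constrained set by dilating a simple shape about a center, which is assumed to satisfy the chance constraint. The Chebyshev center and the analytic center of a sampled polytope have both been proposed for this role. We show that they are not interchangeable. Consider $n\ge2$ variables, $m$ joint linear inequalities, a violation level $\varepsilon\le1/4$ and a confidence parameter $\delta\le1/2$. The worst-case number of samples needed by the analytic center is, up to absolute constants,
$$\frac1\varepsilon\Big(n\ln(2m)+\ln\frac1\delta\Big),$$
whereas the known bound for the Chebyshev center does not depend on $m$. The lower bound samples only half-spaces tangent to the unit ball, and it survives the removal of redundant inequalities. The upper bound removes the factor $\ln(1/\varepsilon)$ from the learning theory bound, and it extends to linear matrix inequalities.

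## 1. Introduction

Many design problems in systems and control require several uncertain inequalities to hold simultaneously with high probability. The set of designs meeting such a *joint chance constraint* is usually nonconvex and hard to compute. Applications such as stochastic model predictive control therefore replace it by an inner approximation built offline from samples [2].

Mammarella, Mirasierra, Lorenzen, Alamo and Dabbene [1] proposed a two-stage construction. A first batch of samples gives a center and a shape. A second batch, of size $O(\varepsilon^{-1}\ln(1/\delta))$, fixes how far the shape is dilated. Their guarantee assumes that the center already satisfies the chance constraint. They suggest the Chebyshev center of the polytope defined by the first batch or, as a cheaper alternative, its analytic center. The size of that batch is left to the designer.

In this paper we determine the cost of removing this assumption for the analytic center, in the worst case over distributions.

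i) *Lower bound* (Theorem 1). For $n\ge2$ variables, $m$ rows per sample, $\varepsilon\le1/4$ and $\delta\le1/2$, order $n\ln(2m)/\varepsilon$ samples are necessary. If $m$ is unrestricted, no sample size suffices, even in the plane. On the hard instances, with too few samples, the scaling procedure returns a single infeasible point with constant probability, although the whole unit ball is robustly feasible.

ii) *Upper bound* (Theorem 2). With order $(n\ln(2m)+\ln(1/\delta))/\varepsilon$ samples, the probability that the analytic center exists and violates the chance constraint is at most $\delta$. The same holds for $m\times m$ linear matrix inequalities (LMIs).

For $m\ge1/\varepsilon$, the lower bound has the same order as the bound that [1] gives for the *entire* sampled polytope. In this regime, certifying the analytic center is as expensive as certifying every point of the polytope.

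The rest of the paper is organized as follows. Section 2 states the problem and Section 3 reviews the available guarantees. Sections 4 and 5 contain the lower and the upper bound. Section 6 applies them to probabilistic scaling, and Section 7 discusses extensions. Two lemmas are proved in the Appendix.

### 1.1 Notation

We write $[N]=\{1,\dots,N\}$ and $\mathbb N=\{0,1,\dots\}$. For $\nu\in\mathbb N^M$, let $|\nu|=\sum_t\nu_t$. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{vol}$ is Lebesgue measure. The binomial distribution function is
$$\mathbf B(k;N,p)=\sum_{i=0}^k\binom Nip^i(1-p)^{N-i}.$$
We set $\omega(s)=s-\ln(1+s)$ for $s\ge0$ and $\omega_*(t)=-t-\ln(1-t)$ for $0\le t<1$. These conjugate functions satisfy
$$st\le\omega(s)+\omega_*(t),\qquad \omega_*(t)\le t^2\ \text{ for }t\le\tfrac12. \tag{1}$$
All functions of the uncertainty are assumed measurable. Our $n,m,N$ are called $n_\theta,n_\ell,N_S$ in [1].

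## 2. Problem formulation

The design parameter $\theta$ ranges over a polyhedron $\Theta\subseteq\mathbb R^n$, given by any finite number of deterministic inequalities. A random element $w$ determines $m$ further inequalities $F(w)\theta\le g(w)$, with rows $f_\ell(w)^\top\theta\le g_\ell(w)$. Let $\mathbb X(w)$ be the set of $\theta\in\Theta$ that satisfy them.

**Definition 1 (Violation and chance constrained set).** For $\varepsilon\in(0,1)$, let
$$\mathsf{Viol}(\theta)=\Pr\{F(w)\theta\not\le g(w)\},\qquad \mathbb X_\varepsilon=\{\theta\in\Theta:\mathsf{Viol}(\theta)\le\varepsilon\}.$$

Given iid *design samples* $w^{(1)},\dots,w^{(N)}$, the sampled polytope is $\mathbb X_N=\bigcap_i\mathbb X(w^{(i)})$. The logarithmic barrier of a sample is
$$\phi(\theta,w)=-\sum_{\ell=1}^m\ln\big(g_\ell(w)-f_\ell(w)^\top\theta\big)$$
on $D(w)=\{\theta:F(w)\theta<g(w)\}$, and $+\infty$ elsewhere. Let $\phi_\Theta$ be the logarithmic barrier of $\Theta$.

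**Definition 2 (Analytic center).** If $\phi_\Theta+\sum_{i=1}^N\phi(\cdot,w^{(i)})$ attains a finite minimum at a unique point, this point is the *analytic center* $\theta_{\rm ac}$.

The center exists whenever $\mathbb X_N$ is bounded and its inequalities are strictly feasible. Every event involving $\theta_{\rm ac}$ is understood to include its existence.

### 2.1 The center in probabilistic scaling

Algorithm 1 of [1] takes a center $\theta_c$ and a shape $\mathbb S$, which we assume to be compact and convex and to contain the origin. It draws $N_\gamma\ge\frac{7.47}{\varepsilon}\ln\frac1\delta$ fresh samples. For each of them it computes the largest $\gamma$ such that $\theta_c+\gamma\mathbb S\subseteq\mathbb X(w)$, with $\gamma=0$ if $\theta_c\notin\mathbb X(w)$. It returns the $(r+1)$-th smallest of these values, $\bar\gamma$, where $r=\lfloor\varepsilon N_\gamma/2\rfloor$.

Corollary 1 of [1] and its proof give two facts. First, $\mathbf B(r;N_\gamma,\varepsilon)\le\delta$. Second, *if $\theta_c\in\mathbb X_\varepsilon$*, then $\theta_c+\bar\gamma\mathbb S\subseteq\mathbb X_\varepsilon$ with probability at least $1-\delta$. The hypothesis on $\theta_c$ leads to our problem.

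**Problem 1 (Sample complexity of the analytic center).** Determine the smallest integer $N=N_{\rm ac}(n,m,\varepsilon,\delta)$ such that
$$\Pr\{\mathsf{Viol}(\theta_{\rm ac})>\varepsilon\}\le\delta$$
for every polyhedron $\Theta\subseteq\mathbb R^n$ and every distribution of $m$ inequalities.

## 3. Overview of the available guarantees

### 3.1 Scenario techniques

The Chebyshev center is the center of the largest ball inscribed in $\mathbb X_N$. It solves a scenario linear program in $n+1$ variables. Under the usual existence and uniqueness assumptions, it lies outside $\mathbb X_\varepsilon$ with probability at most $\mathbf B(n;N,\varepsilon)$ [4]. Hence $O((n+\ln(1/\delta))/\varepsilon)$ samples suffice for every $m$.

Bounds of this kind extend to stable compression schemes [6] and to general LP-type decision rules; see [5] for sharp recent results. They rely on a small subsample that determines the decision, or at least the constraints it satisfies. The analytic center has no such structure, since even an inactive constraint moves it.

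### 3.2 Learning theory techniques

For $\varepsilon<0.14$, Lemma 1 of [1], which builds on [2, 3], gives $\mathbb X_N\subseteq\mathbb X_\varepsilon$ with probability at least $1-\delta$ when
$$N\ge\frac{4.1}{\varepsilon}\Big(\ln\frac{21.64}{\delta}+4.39\,n\log_2\frac{8em}{\varepsilon}\Big). \tag{2}$$
To our knowledge, this is the best order previously available for the analytic center of joint constraints.

No argument covering all of $\mathbb X_N$ can avoid the factor $\ln(1/\varepsilon)$. Indeed, $N$ uniformly random tangents to a circle leave a gap of relative length about $(\ln N)/N$, and the vertex over that gap violates every tangent inside it.

### 3.3 Related ideas

The analytic center was proposed as a classifier in [7]. That setting has one row per sample, while our subject is the dependence on the number of rows.

Our lower bound combines two known ideas. Repeated inequalities can steer the minimizer of a barrier [8]. Also, an optimization method can be made to overfit by encoding the sample in its output, as [10] does in high dimension, building on [9]. Here both encoding and decoding take place in a plane, and the final construction has no repeated half-spaces.

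Our upper bound uses an exchangeable prior, as in transductive PAC-Bayesian analysis [11]. It also uses the standard factor of two between a central decision and a randomized one [12]. The main new step is the construction of a suitable prior in Lemma 2.

## 4. The lower bound

The construction uses several *types* of sample, each with two groups of rows. The *steering* rows push the center against the unit circle, at a position that encodes which types have been observed. The *testing* rows of a type are tangents at the positions that encode its absence. The center is thus pushed through a gap which every unobserved type would have closed.

**Lemma 1 (Planar construction).** *For every integer $M\ge1$ there are lists $L_1,\dots,L_M$ of unit vectors in $\mathbb R^2$ and an angle $\zeta\in(0,\pi/18]$ with the following properties. Each list has length at most $2^{12M+14}$ and contains $(\pm1,0)$ and $(0,\pm1)$.*

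*Let $\nu\in\mathbb N^M$ with $|\nu|\le M$. Take $\nu_t$ copies of each $L_t$, and rotate each vector separately by any angle of magnitude at most $\zeta$. Let $\theta$ be the analytic center of the resulting inequalities $f^\top\theta\le1$ together with the four sides of $[-6,2]^2$. Then every list $L_t$ with $\nu_t=0$ contains a vector whose rotations $f$ by at most $\zeta$ all satisfy $f^\top\theta>1$.*

*If $\nu\ne0$, this remains true when any of the four sides are deleted.*

The proof is in Appendix A.1. We place one copy of the construction in each coordinate plane. Define
$$T=\max\Big\{n,\ \Big\lfloor\frac n2\Big\rfloor\Big\lfloor\frac{\log_2m-14}{12}\Big\rfloor\Big\}.$$
For $n\ge2$ we have
$$T\ge\frac{n\log_2(2m)}{63}. \tag{3}$$
If $\log_2m\le62$, this follows from $T\ge n$. Otherwise it follows from $T\ge n(\log_2m-26)/36$.

**Theorem 1 (Lower bound).** *Let $n\ge2$, $m\ge1$ and $\mu\in(0,1]$. Let $\Theta=[-6,2]^n$ and $g\equiv\mathbf 1$. There is a distribution of $F\in\mathbb R^{m\times n}$, whose rows are unit vectors or zero, such that for every $N$ the analytic center exists and, almost surely,*
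$$\mathsf{Viol}(\theta_{\rm ac})\ge\mu\Big(1-\frac YT\Big). \tag{4}$$
*Here $Y$ is the number of samples with $F\neq0$, which is binomial with parameters $N$ and $\mu$. In particular, for $\varepsilon\le1/2$ and $\mu=2\varepsilon$,*
$$\Pr\{\mathsf{Viol}(\theta_{\rm ac})>\varepsilon\}\ge\mathbf B\big(\lceil T/2\rceil-1;N,2\varepsilon\big). \tag{5}$$
*Both bounds also hold if redundant inequalities are removed before the center is computed.*

*Proof:* With probability $1-\mu$, let $F=0$. Otherwise, choose uniformly one of $T$ types, described below. The set $\mathbb X_N$ is bounded and the origin is strictly feasible, so the center exists. It suffices to find $T-Y$ types whose realizations are all violated by $\theta_{\rm ac}$.

Suppose first that $T=n$. Type $t$ has the single nonzero row $-\theta_t\le1$. The barrier separates over the coordinates. If type $t$ is unobserved, the $t$-th coordinate of $\theta_{\rm ac}$ is $-2$, with or without pruning, so this type is violated. At least $T-Y$ types are unobserved.

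Suppose now that $T=M\lfloor n/2\rfloor>n$, where $M=\lfloor(\log_2m-14)/12\rfloor$. Group the coordinates into $\lfloor n/2\rfloor$ planes, leaving one out if $n$ is odd. Type $(j,t)$ has as rows the vectors of $L_t$, placed in plane $j$ and rotated by independent angles uniform in $[-\zeta,\zeta]$. Zero rows bring the total to $m$.

The barrier separates over the planes. Let $Y_j$ be the number of samples in plane $j$. At least $M-Y_j$ types of that plane are violated in all their realizations. This follows from Lemma 1 if $Y_j\le M$, and is trivial otherwise. Summing over $j$ gives $T-Y$ types.

Almost surely, the nonzero sampled rows are distinct unit vectors. None is then redundant, because for such a row $f$ and small $s>0$, the point $(1+s)f$ violates that row and no other. Pruning can therefore delete only zero rows, and sides of $\Theta$ in planes with $Y_j>0$. Zero rows do not affect the center, and Lemma 1 covers the deletion of these sides.

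This proves (4). For $\mu=2\varepsilon$, the event $Y<T/2$ implies $\mathsf{Viol}(\theta_{\rm ac})>\varepsilon$, which gives (5). ∎

**Example 1 (Tangents to a circle).** Fix any $N\ge1$, and take $n=2$, $\mu=1$ and $m=2^{1200N+14}$, so that $T=100N$. As in Example 1 of [1], all sampled half-planes are tangent to the unit circle. By (4), the analytic center of $N$ samples has violation probability at least $0.99$, almost surely. On the other hand, the rows of a single sample positively span the plane. Hence the Chebyshev center is the origin, whose violation probability is zero.

## 5. The upper bound

We now show that the dependence on $m$ in Theorem 1 is the worst possible. The proof uses only two properties of the barrier.

**Definition 3 (Barrier of order $m$).** Let $\phi$ be convex and twice differentiable on an open convex set $D$, and equal to $+\infty$ elsewhere. It is a *barrier of order $m$* if the following hold at every $\theta\in D$, where $a=\nabla\phi(\theta)$, $H=\nabla^2\phi(\theta)$ and $\|x\|_H=(x^\top Hx)^{1/2}$:

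- (B1) $\operatorname{rank}H\le m$ and $aa^\top\preceq mH$.
- (B2) The remainder $\phi(\theta+x)-\phi(\theta)-a^\top x$ is at least $\omega(\|x\|_H)$ for all $x$, and at most $\omega_*(\|x\|_H)$ when $\|x\|_H<1$.

Apart from the rank condition, these are standard properties of $m$-self-concordant barriers [13, Ch. 4].

**Remark 1 (Linear and matrix inequalities).** The logarithmic barrier of $m$ inequalities has order $m$. To see this, put $x_\ell=f_\ell^\top x/(g_\ell-f_\ell^\top\theta)$. Then
$$\phi(\theta+tx)-\phi(\theta)=-\sum_\ell\ln(1-tx_\ell),\qquad a^\top x=\sum_\ell x_\ell,\qquad \|x\|_H^2=\sum_\ell x_\ell^2 .$$
The last formula bounds the rank, and Cauchy–Schwarz gives the rest of (B1). Let $s=\|x\|_H$. The second derivative in $t\ge0$ is at least $s^2/(1+ts)^2$ on the domain, and at most $s^2/(1-ts)^2$ when $ts<1$. Integrating twice gives (B2).

For an $m\times m$ LMI $S(\theta)\succeq0$ with barrier $-\ln\det S(\theta)$, the same formulas hold with $x_\ell$ the eigenvalues of $S(\theta)^{-1/2}(S(\theta)-S(\theta+x))S(\theta)^{-1/2}$. The Hessian has rank at most $m^2$, so this barrier has order $m^2$.

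In the rest of this section, $\phi(\cdot,w)$ is any barrier of order $m$, with domain $D(w)$. The center is defined as in Definition 2. Set
$$V(\theta)=\Pr\{\theta\notin D(w)\}.$$
For linear inequalities and for LMIs, $V$ is an upper bound on the violation probability.

**Theorem 2 (Upper bound).** *Let $\Theta\subseteq\mathbb R^n$ be a polyhedron, and let every $\phi(\cdot,w)$ be a barrier of order $m\ge1$. For every distribution of $w$, every $N\ge1$ and every $\varepsilon\in(0,1)$,*
$$\Pr\{V(\theta_{\rm ac})>\varepsilon\}\le2\Lambda e^{-\varepsilon N/32},\qquad\Lambda=\big(33(m+1)\big)^{2n}.$$
*In particular, this probability is at most $\delta$ if*
$$N\ge\frac{32}{\varepsilon}\Big(2n\ln\big(33(m+1)\big)+\ln\frac2\delta\Big). \tag{6}$$

The proof compares the centers of all subsamples of size $N$ of a larger sample. Let $\phi_1,\dots,\phi_{N+k}$ be barriers of order $m$. Index the one-row barriers of $\Theta$ by a separate set $I_0$; they too have order $m$.

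Consider $I\subseteq[N+k]$ such that $\sum_{i\in I\cup I_0}\phi_i$ attains a finite minimum at a unique point $\theta_I$. Let $H_i=\nabla^2\phi_i(\theta_I)$ and $H=\sum_{i\in I\cup I_0}H_i$. Then $H\succ0$, since by (B2) a null vector of $H$ would give a second minimizer. Define the symmetric convex body
$$U_I=\Big\{x:\ \|x\|_{H_i}\le\tfrac12\ \text{ for all }i\in I\cup I_0,\quad\|x\|_H\le\tfrac{\sqrt n}2\Big\}.$$
Let $q_I$ be the uniform probability density on $\theta_I+U_I$. By (B2), this set lies in the domain of every $\phi_i$ with $i\in I$. If $\theta_I$ does not exist, set $q_I=0$.

**Lemma 2 (A common dominating density).** *For every $k\ge1$ and all barriers $\phi_1,\dots,\phi_{N+k}$ of order $m$, there is a function $\varrho\ge0$ with $\int\varrho\le1$ such that*
$$q_I\le8^k\Lambda\,\varrho\qquad\text{for all }I\subseteq[N+k]\text{ with }|I|=N.$$

This deterministic statement is proved in Appendix A.2.

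*Proof of Theorem 2:* Let $Z=V(\theta_{\rm ac})$ if the center exists, and $Z=0$ otherwise. Fix $k\ge1$ and draw $N+k$ samples, of which the first $N$ define $\theta_{\rm ac}$.

Each $D(w)$ is convex, so $V(\theta_{\rm ac})\le V(\theta_{\rm ac}+x)+V(\theta_{\rm ac}-x)$ for every $x$. Averaging over $x\in U_{[N]}$ and applying Jensen's inequality gives
$$Z^k\le2^k\int V(\theta)^kq_{[N]}(\theta)\,d\theta. \tag{7}$$
Consider the disjoint cells
$$C_I=\{\theta:\ \theta\in D(w^{(i)})\text{ exactly for the indices }i\in I\},\qquad I\subseteq[N+k].$$
Condition on the first $N$ samples. A point $\theta$ in the support of $q_{[N]}$ belongs to $C_{[N]}$ with probability $V(\theta)^k$. By exchangeability and Lemma 2,
$$\mathbb E\int V^kq_{[N]}=\mathbb E\int_{C_{[N]}}q_{[N]}=\binom{N+k}k^{-1}\mathbb E\sum_{|I|=N}\int_{C_I}q_I\le\binom{N+k}k^{-1}8^k\Lambda .$$
Since $\binom{N+k}k\ge N^k/k!$, inequality (7) yields $\mathbb EZ^k\le\Lambda\,k!\,(16/N)^k$. This also holds for $k=0$. Hence
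$$\mathbb Ee^{NZ/32}\le\Lambda\sum_{k\ge0}2^{-k}=2\Lambda,$$
and Markov's inequality concludes the proof. ∎

## 6. Consequences for probabilistic scaling

The two theorems solve Problem 1 up to absolute constants.

**Corollary 1 (Sample complexity).** *For $n\ge2$, $m\ge1$, $\varepsilon\in(0,1/4]$ and $\delta\in(0,1/2]$,*
$$\max\Big\{\frac{n\log_2(2m)}{504\,\varepsilon},\frac{\ln(1/\delta)}{4\varepsilon}\Big\}\le N_{\rm ac}\le\Big\lceil\frac{32}{\varepsilon}\Big(2n\ln\big(33(m+1)\big)+\ln\frac2\delta\Big)\Big\rceil .$$
*Thus $N_{\rm ac}$ has order $(n\ln(2m)+\ln(1/\delta))/\varepsilon$. The analytic center of sampled $m\times m$ LMIs has worst-case sample complexity of the same order.*

*Proof:* The upper bound is (6). For the lower bound, take the instance of Theorem 1 with $\mu=2\varepsilon$. Any admissible $N$ satisfies $\Pr\{Y<T/2\}\le\delta$. Markov's inequality gives
$$\Pr\{Y\ge T/2\}\le4\varepsilon N/T, \tag{8}$$
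so $N\ge T/(8\varepsilon)$, and (3) gives the first term. The second follows from $\delta\ge\Pr\{Y=0\}=(1-2\varepsilon)^N\ge e^{-4\varepsilon N}$.

For LMIs, diagonal matrices give the lower bound. Theorem 2 with order $m^2$ gives the upper bound. ∎

The same quantity governs the complete two-stage procedure.

**Corollary 2 (Scaling about the analytic center).** *Let $n,m,\varepsilon,\delta$ be as in Corollary 1. Run the algorithm of Section 2.1 with $\theta_c=\theta_{\rm ac}$ and with a shape that may depend on the design samples.*

*i) Take the instance of Theorem 1 with $\mu=2\varepsilon$, for which $\mathbb X_\varepsilon$ contains the unit ball. If $N\le n\log_2(2m)/(504\varepsilon)$, then with probability at least $(1-\delta)/2$ we have $\bar\gamma=0$ and $\theta_{\rm ac}\notin\mathbb X_\varepsilon$. This holds for every shape and every admissible $N_\gamma$.*

*ii) Take any instance in which the center exists almost surely. Let $N$ satisfy (6) with $\varepsilon/4$ in place of $\varepsilon$, and let $N_\gamma\ge\frac{12}\varepsilon\ln\frac1\delta$. Then with probability at least $1-3\delta$ we have $\bar\gamma>0$ and $\theta_{\rm ac}+\bar\gamma\mathbb S\subseteq\mathbb X_\varepsilon$.*

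*Proof:* i) By (3), (4) and (8), $\mathsf{Viol}(\theta_{\rm ac})>\varepsilon$ with probability at least $1/2$. On this event, the conditional probability that the center violates at most $r$ scaling samples is at most $\mathbf B(r;N_\gamma,\varepsilon)\le\delta$. If it violates more than $r$, then $\bar\gamma=0$.

ii) By Theorem 2, $V(\theta_{\rm ac})\le\varepsilon/4$ with probability at least $1-\delta$. Condition on design samples for which this holds. The center is interior to $\Theta$, so a scaling factor can vanish only if $\theta_{\rm ac}\notin D(w)$. By the Chernoff bound, more than $\varepsilon N_\gamma/2$ factors vanish with probability at most $e^{-\varepsilon N_\gamma/12}\le\delta$. Outside this event, $\bar\gamma>0$. Finally, $\theta_{\rm ac}\in\mathbb X_\varepsilon$, so the inclusion fails with probability at most $\delta$ by [1, Corollary 1]. ∎

## 7. Conclusions, extensions, and open questions

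For the analytic center, the assumption $\theta_c\in\mathbb X_\varepsilon$ can be replaced by the sample size (6), and by no distribution-free sample size of smaller order. Of the two logarithms in the learning theory bound (2), $\ln(1/\varepsilon)$ disappears and $\ln m$ remains. The Chebyshev center avoids both, so it has the better worst-case guarantee when a sample contains many rows.

Theorem 2 needs no VC-dimension assumption. For example, every convex body in $\mathbb R^n$ has an $n$-self-concordant barrier, the universal barrier [16], which has order $n$. For arbitrary random convex bodies, the center defined by these barriers therefore satisfies Theorem 2 with $m=n$.

Our results concern orders of growth, and the constants in Corollary 1 are far apart. The lower bound exceeds the scenario bound for the Chebyshev center only for very large $m$, and (6) is numerically smaller than (2) only for very small $\varepsilon$. The sharp constant in front of $n\ln m$ remains open.

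## A. Appendix

### A.1 Proof of Lemma 1

Write $\theta=(x,y)$, and set
$$Q=16^M,\qquad\Delta=2^{-5M-3},\qquad\tau=\Delta^2/4=2^{-10M-8},\qquad W=2^{12M+12}.$$

*Step 1: codes.* Let $\mathcal N=\{\nu\in\mathbb N^M:1\le|\nu|\le M\}$, so that $|\mathcal N|+1=\binom{2M}M\le4^M$. For integers $c_1,\dots,c_M\in[Q]$, put
$$z_t=\frac{c_t}{2Q},\qquad z_\nu=\frac1{|\nu|}\sum_t\nu_tz_t\in\Big[\frac1{2Q},\frac12\Big].$$
If $\nu$ and $\nu'$ have different supports, then $z_\nu=z_{\nu'}$ is a nontrivial linear equation in the $c_t$. For independent uniform $c_t$, it holds with probability at most $1/Q$. There are fewer than $Q$ pairs, so we can fix $c_1,\dots,c_M$ satisfying none of these equations.

For such a pair, $z_\nu-z_{\nu'}$ is a nonzero integer divided by $2Q|\nu||\nu'|$. Since $M^2\le2^{M+1}$, we obtain $|z_\nu-z_{\nu'}|\ge2\Delta$. Also, $z_\nu\ge2\Delta$ for every $\nu\in\mathcal N$.

*Step 2: positions on the circle.* For $z\in[0,1/2]$, consider the convex function
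$$\Psi_z(x,y)=-(1+z)\ln(1+x)-(1-z)\ln(1-x)-\ln(1-y),$$
whose gradient is
$$\nabla\Psi_z(x,y)=\Big(\frac{2(x-z)}{1-x^2},\ \frac1{1-y}\Big).$$
For $\alpha\in[0,\pi/6]$, let
$$p(\alpha)=(\sin\alpha,-\cos\alpha),\qquad z(\alpha)=\tfrac32\sin\alpha-\tfrac12\tan\tfrac\alpha2 .$$
Using $\tan\frac\alpha2=\frac{\sin\alpha}{1+\cos\alpha}$, substitution gives
$$\nabla\Psi_{z(\alpha)}(p(\alpha))=-\lambda\,p(\alpha),\qquad\lambda=\frac1{\cos\alpha\,(1+\cos\alpha)}\ge\frac12. \tag{9}$$
We have $z(0)=0$, $z(\pi/6)>1/2$ and $0<z'\le2$. Hence each $\nu\in\mathcal N$ has a unique angle $\alpha_\nu$ with $z(\alpha_\nu)=z_\nu$. By Step 1,
$$\alpha_\nu\ge\Delta,\qquad|\alpha_\nu-\alpha_{\nu'}|\ge\Delta\ \text{ if }\nu,\nu'\text{ have different supports}. \tag{10}$$

*Step 3: the lists.* The list $L_t$ consists of:

- the *steering* vectors $(-1,0)$, $(1,0)$ and $(0,1)$, repeated $W(1+z_t)$, $W(1-z_t)$ and $W$ times, respectively;
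- the *testing* vectors $p(0)=(0,-1)$ and $p(\alpha_\nu)$, for all $\nu\in\mathcal N$ with $\nu_t=0$.

The multiplicities are positive integers, because $2Q$ divides $W$ and $z_t\le1/2$. The length of the list is at most $3W+4^M\le2^{12M+14}$.

*Step 4: the center without rotations.* If $\nu=0$, the center is $(-2,-2)$. It strictly violates the row $p(0)$, which belongs to every list.

Now let $\nu\in\mathcal N$, and write $k=|\nu|$, $p=p(\alpha_\nu)$ and $\Psi=\Psi_{z_\nu}$. The polygon lies in $[-1,1]^2$, so the center $\theta$ exists whichever sides of the box are retained. The steering rows contribute exactly $kW\Psi$ to the barrier. The remaining rows are the testing rows and the retained sides. Their number is $R\le k4^M+4\le2k4^M$. Denote their normals by $f_j$ and their slacks by $s_j(\cdot)$.

The point $\theta'=(1+\tau)p$ satisfies these $R$ rows. Indeed, it lies in the box. Each testing vector present is either $p(0)$, or $p(\alpha_{\nu'})$ with $\nu'_t=0<\nu_t$ for some $t$. By (10), its inner product with $\theta'$ is at most
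$$(1+\tau)\cos\Delta\le(1+\tau)(1-\tau)<1 .$$

On the segment from $p$ to $\theta'$ we have $0\le x\le0.6$ and $y\le0$, so the Hessian of $\Psi$ has norm at most $8$ there. By (9) and $\tau\le1/16$,
$$\Psi(\theta')\le\Psi(p)-\frac\tau2+4\tau^2\le\Psi(p)-\frac\tau4. \tag{11}$$

The center satisfies $kW\nabla\Psi(\theta)+\sum_jf_j/s_j(\theta)=0$. By convexity,
$$kW\big(\Psi(\theta)-\Psi(\theta')\big)\le kW\,\nabla\Psi(\theta)^\top(\theta-\theta')=\sum_j\Big(1-\frac{s_j(\theta')}{s_j(\theta)}\Big)\le R .$$
Since $R/(kW)\le\tau/8$, inequality (11) gives $\Psi(\theta)<\Psi(p)$. On the other hand, convexity and (9) give
$$\Psi(\theta)\ge\Psi(p)-\lambda(p^\top\theta-1).$$
Therefore $p^\top\theta>1$. By construction, $p$ belongs to every $L_t$ with $\nu_t=0$.

*Step 5: rotations.* There are finitely many choices of $\nu$ and of the retained sides. For each of them, the barrier has a positive definite Hessian at its minimizer. By the implicit function theorem, the center depends continuously on the rotation angles near zero. The violations found in Step 4 are strict, so they all persist for a common, sufficiently small $\zeta>0$. ∎

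### A.2 Proof of Lemma 2

We use three classical facts.

- *Vaaler's theorem* [14]. If $A$ has $n$ columns and rank $n$, then $\operatorname{vol}\{x:\|Ax\|_\infty\le\frac12\}\ge\det(A^\top A)^{-1/2}$.
- *The Blaschke–Santaló inequality* [15]. A symmetric convex body $K\subset\mathbb R^n$ and its polar $K^\circ$ satisfy $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le\pi^n/\Gamma(\frac n2+1)^2$. This is at most $(2\pi)^n/n!$.
- *The Gaussian entropy bound.* A random vector in $\mathbb R^n$ with a density and with $\mathbb E\|X\|^2\le n\sigma^2$ has differential entropy at most $\frac n2\ln(2\pi e\sigma^2)$.

*Step 1: definition of $\varrho$.* Let $J$ be a random set that contains $I_0$ and contains each $i\in[N+k]$ independently with probability $1/2$. Let $\eta_i,\eta_i'$ be further independent variables, uniform on $\{0,1\}$. Define the weights
$$b_i=1\quad(i\in J),\qquad b_i=1+\eta_i-\eta_i'\quad(i\notin J),$$
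and let $\Phi_b=\sum_{i:\,b_i>0}b_i\phi_i$. Put $\varrho_b=e^{-\Phi_b}/\int e^{-\Phi_b}$ if the integral is positive and finite, and $\varrho_b=0$ otherwise. Then $\varrho=\mathbb E\varrho_b$ has integral at most one and does not depend on $I$.

Fix $I$ with $|I|=N$ such that $\theta_I$ exists. The event that $b_i=0$ for all $i\in[N+k]\setminus I$ has probability $8^{-k}$. It is independent of the choices made for $i\in I$. We condition on it from now on, so all indices below lie in $I\cup I_0$.

The claimed inequality between densities is invariant under affine changes of coordinates, and under adding constants to the barriers. We may therefore assume that $\theta_I=0$, that $H=\sum_iH_i$ is the identity, and that $\phi_i(0)=0$. Write $U=U_I$ and $a_i=\nabla\phi_i(0)$, so that $\sum_ia_i=0$. Set
$$H_J=\sum_{i\in J}H_i,\qquad K=H_JU,\qquad v=\sum_ib_ia_i=\sum_{i\in I\setminus J}(\eta_i-\eta_i')a_i .$$
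Both $U$ and $K$ lie in the Euclidean ball of radius $\sqrt n/2$.

*Step 2: volumes.* By (B1), we can write $H_i=\sum_{l=1}^mh_{il}h_{il}^\top$. Let $A$ have as rows all the vectors $\sqrt m\,h_{il}$ and the $n$ coordinate vectors. Then $A^\top A$ is $m+1$ times the identity, and $\|Ax\|_\infty\le\frac12$ implies $x\in U$. By Vaaler's theorem,
$$\operatorname{vol}U\ge(m+1)^{-n/2}. \tag{12}$$

The Cauchy–Binet formula expresses $\det H=1$ as a sum of nonnegative terms, one for each choice of $n$ vectors $h_{il}$. Each term involves at most $n$ indices $i$, so it appears in $\det H_J$ with probability at least $2^{-n}$. Thus $\mathbb E\det H_J\ge2^{-n}$. Since $\operatorname{vol}K=\det H_J\cdot\operatorname{vol}U$, Jensen's inequality gives
$$\mathbb E(\operatorname{vol}K)^2\ge4^{-n}(\operatorname{vol}U)^2. \tag{13}$$

In Steps 3 and 4 we fix $J$ with $\det H_J>0$, so that $K$ is a symmetric convex body.

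*Step 3: if $v\in K/2$, then $\varrho_b$ is large on $U$.* For $u\in U$ and any $x$, inequality (1) gives
$$u^\top H_Jx\le\sum_{i\in J}\|u\|_{H_i}\|x\|_{H_i}\le\sum_{i\in J}\omega(\|x\|_{H_i})+\|u\|^2 .$$
Hence the support function $h_K(x)=\max_{y\in K}y^\top x$ is at most $\sum_{i\in J}\omega(\|x\|_{H_i})+n/4$.

Suppose that $v\in K/2$. The lower bound in (B2) yields, for all $x$,
$$\Phi_b(x)\ge v^\top x+\sum_{i\in J}\omega(\|x\|_{H_i})\ge\frac12h_K(x)-\frac n4 .$$
Since $\int e^{-h_K}=n!\operatorname{vol}K^\circ$, the Blaschke–Santaló inequality gives
$$\int e^{-\Phi_b}\le e^{n/4}\,2^nn!\operatorname{vol}K^\circ\le\frac{(4\pi e^{1/4})^n}{\operatorname{vol}K}.$$
For $x\in U$, the upper bound in (B2), together with (1) and $b_i\le2$, yields
$$\Phi_b(x)\le v^\top x+2\|x\|^2\le\frac n8+\frac n2 .$$
In particular the integral is positive, and
$$\varrho_b(x)\ge(4\pi e^{7/8})^{-n}\operatorname{vol}K\qquad(x\in U). \tag{14}$$

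*Step 4: the probability that $v\in K/2$.* We have $v=X-X'$, where $X=\sum_{i\in I\setminus J}(\eta_i-\frac12)a_i$ and $X'$ is the independent copy built from the $\eta_i'$. By (B1),
$$\mathbb E\|X\|^2\le\frac14\sum_i\|a_i\|^2\le\frac m4\sum_i\operatorname{tr}H_i=\frac{mn}4 .$$
Let $\xi$ be independent of $X$ and uniform on $K/4$, and let $\psi$ be the density of $X+\xi$. Then
$$\mathbb E\|X+\xi\|^2\le\frac{mn}4+\frac n{64}\le\frac{17mn}{64}.$$
By Jensen's inequality and the entropy bound,
$$\int\psi^2\ge\exp\Big(\int\psi\ln\psi\Big)\ge\Big(\frac{17\pi em}{32}\Big)^{-n/2}.$$
On the other hand, the translates $X+K/4$ and $X'+K/4$ meet only if $v\in K/2$. Therefore
$$\int\psi^2=\frac{\mathbb E\operatorname{vol}\big((X+K/4)\cap(X'+K/4)\big)}{\operatorname{vol}(K/4)^2}\le\frac{\Pr\{v\in K/2\mid J\}}{4^{-n}\operatorname{vol}K}.$$
As $17\pi e/2<73$, we conclude that
$$\Pr\{v\in K/2\mid J\}\ge(73m)^{-n/2}\operatorname{vol}K. \tag{15}$$

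*Step 5: conclusion.* Let $x\in U$. Combining (14) and (15) gives
$$\mathbb E[\varrho_b(x)\mid J]\ge\big(4\pi e^{7/8}\sqrt{73m}\big)^{-n}(\operatorname{vol}K)^2 .$$
This holds trivially when $\det H_J=0$. Average over $J$ using (13), and restore the factor $8^{-k}$ from the conditioning. Since $16\pi e^{7/8}\sqrt{73}<33^2$, we obtain
$$\varrho(x)\ge8^{-k}\big(33^2\sqrt m\big)^{-n}(\operatorname{vol}U)^2 .$$
Finally, $q_I(x)=1/\operatorname{vol}U$, so (12) gives $(\operatorname{vol}U)^2\ge(m+1)^{-3n/2}q_I(x)$. Hence $\varrho\ge8^{-k}\Lambda^{-1}q_I$ on $U$. Outside $U$, the density $q_I$ vanishes. ∎
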